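# Distributed Online Convex Optimization with Compressed Communication: Only Dissimilar Data Pay for the Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization by $N$ agents that exchange $\omega$-contractive compressed messages over a connected graph of diameter $\Delta$. In the known regret bounds for this problem, the cost of the network and the compressor multiplies the gradient bound $G$. We show that it need only multiply the dissimilarity $\zeta\le 2G$ between the agents' gradients. With $\tau=\Delta/\omega$, our algorithm has regret $\mathcal O(N(G+\zeta\sqrt\tau)\sqrt T)$ for convex losses and $\mathcal O(N(G^2+\tau\zeta^2)\ln T)$ for strongly convex losses. Lower bounds show that both rates are optimal up to absolute constants on every connected graph, for $T\ge\tau$ and $T\ge\tau^2$ respectively. The losses may change arbitrarily over time, and no smoothness bound is assumed. The strongly convex rate needs no knowledge of $\zeta$. For convex losses, not knowing $\zeta$ costs a factor $\ln^{3/2}(e\tau)$ in the second term only.

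## 1 Introduction

Agents that learn from streaming data often see related streams. Sensors observe one environment, and servers handle users from similar populations. Such data can be unpredictable in time and still vary little across the network. Communication then serves only to correct a small local bias, so one may hope that slow, compressed links do little harm.

In distributed online convex optimization (DOCO), each agent $i\in\mathcal V=\{1,\dots,N\}$ picks $x_i^t$ from a convex set $\mathcal K\subset\mathbb R^d$ in round $t$ and then receives a convex loss $f_i^t$. Agent $j$ is judged on the losses of the whole network:

$$\mathrm R(j,T)=\sum_{t=1}^T\sum_{i=1}^N f_i^t(x_j^t)-\min_{x\in\mathcal K}\sum_{t=1}^T\sum_{i=1}^N f_i^t(x).\tag{1}$$

Tu et al. [1, Theorem 1] proved that regrets of order $\sqrt T$ and $\ln T$ remain attainable when every message is compressed. Their dependence on the compressor and the graph was improved in [2, 3]. The best bounds we know are those of Yang et al. [4], which are optimal up to logarithms for worst-case data.

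None of these bounds improves when the agents' data are similar. For the algorithms of [2, 4] this is unavoidable. They freeze each decision for a block of $\Omega(\tau)$ rounds, which costs $\Omega(NG\sqrt{\tau T})$ even if all agents receive identical losses (Section 4). Giving up communication does not help either, because any fixed dissimilarity then causes linear regret. This leads us to ask

> *whether the price of the network and the compressor can be charged to the dissimilarity of the data alone.*

**Contributions** We show that it can, without adding any assumption on the losses to those of [1, Theorem 1].

- We design the algorithm DC-DOPT. Each agent reacts to its own losses in every round, while the network slowly moves a common anchor using compressed proximal steps.
- We prove the bounds in Table 1. When $\zeta\le G/\sqrt\tau$, they equal the regret of a centralized learner with exact information, up to a constant. In that regime they improve on [4] by factors of order at least $\sqrt\tau$ and $\tau$. For randomly sampled losses, only the dissimilarity of the expected losses matters.
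- We prove matching lower bounds for every connected graph, every $\omega$ and every $\zeta$.

**Table 1:** Regret bounds up to constants. Here $\delta$ is the spectral gap, $D$ is the diameter of $\mathcal K$, and $\mu$ is the strong convexity parameter. Always $\zeta\le2G$ and $\tau=\mathcal O(\omega^{-1}\delta^{-1/2}\ln N)$.

| | convex: $ND\sqrt T$ times | strongly convex: $N\mu^{-1}\ln T$ times |
|---|---|---|
| [1], for fixed $\delta$ | $G(\omega^{-2}N^{1/2}+\omega^{-4})$ | $G^2(\omega^{-2}N^{1/2}+\omega^{-4})$ |
| [2, 3] | $G\omega^{-1/2}\delta^{-1}\sqrt{\ln N}$ | $G^2\omega^{-1}\delta^{-2}\ln N$ |
| [4] | $G\omega^{-1/2}\delta^{-1/4}\sqrt{\ln N\ln(e/\delta)}$ | $G^2\omega^{-1}\delta^{-1/2}\ln N\ln(e/\delta)$ |
| Theorem 1, $\zeta$ known | $G+\zeta\sqrt\tau$ | $G^2+\tau\zeta^2$ |
| Theorem 1, $\zeta$ unknown | $G+\zeta\sqrt\tau\ln^{3/2}(e\tau)$ | $G^2+\tau\zeta^2$ |
| Theorem 3, lower bound | $G+\zeta\sqrt\tau$ | $G^2+\tau\zeta^2$ |

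**Related Work** With exact communication, DOCO was studied in [5], and nearly optimal worst-case rates were found in [6]. With compression, the graph setting is treated in [1–4] and the server setting in [7]. Patel et al. [8] study federated online learning but charge each agent only for its own losses, which is a different objective from (1).

Similarity of local objectives is a familiar resource in offline optimization [9, 10]. There the objective is fixed. Here it may change completely while a message is in transit.

Our algorithm uses several existing tools. Its communication combines difference compression [11, 12], error feedback [13], repeated compression [14] and aggregation over a spanning tree [15], spread over blocks as in [2, 4, 6]. Local proximal steps appear in [16, 17, 18], and the pull towards an anchor comes from elastic averaging [19]. Stepsizes driven by the movement of the iterates are due to [20, 21]. Our contribution is to let a fast local learner compete with the *other* agents' proximal points, which it never sees. We then show that the errors caused by delay and compression cancel against negative terms in the analysis.

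## 2 Full Information Feedback

This section describes the model, the algorithm and the main theorem. In each round every node decides, receives its loss function, and broadcasts at most one compressed vector to its neighbors. The losses may be chosen adaptively, based on everything that has happened so far.

**Graph** The agents are the nodes of a graph $\mathcal G$ with $N\ge2$ and diameter $\Delta$.

**Assumption 1.** *$\mathcal G$ is a fixed, connected, undirected graph.*

We fix any node $o$ and a breadth-first spanning tree rooted at $o$. Its depth is at most $\Delta$.

**Compressor** Every message is an output of a possibly random map $Q:\mathbb R^d\to\mathbb R^d$, and the sender knows this output.

**Assumption 2.** *There is $\omega\in(0,1]$ such that every call satisfies $\mathbb E\|Q(x)-x\|^2\le(1-\omega)\|x\|^2$, conditionally on the past.*

Calls by different nodes in the same round may be dependent. Put

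$$\tau=\Delta/\omega,\qquad L=\lceil4/\omega\rceil,\qquad B=10\Delta L,\qquad\text{so that}\quad 40\tau\le B\le50\tau .$$

### 2.1 Algorithm design

To transmit $x$, a node starts from $c=0$ and repeats the following $L$ times: send $Q(x-c)$ and add it to $c$. We call these $L$ rounds a *step*. Sender and receivers all know the final value of $c$, which we denote by $Q_L(x)$.

Each node keeps a buffer $r_i$ and a replica $\hat z_i$. We use two procedures, each consisting of $5\Delta$ steps, that is, $B/2$ rounds.

- **Gather.** In each step, every node $i\ne o$ transmits $Q_L(r_i)$. At the end of the step, this vector is subtracted from $r_i$ and added to the buffer of the parent.
- **Spread$(z)$.** The root sets $\hat z_o=z$. In each step, every parent $p$ transmits $Q_L(\hat z_p-\hat z_i)$, and each child $i$ adds it to $\hat z_i$ at the end of the step. Siblings start with equal replicas, so one broadcast serves them all and the parent knows their common replica.

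Time is divided into blocks $I_1,I_2,\dots$ of $B$ rounds each.

---

**Algorithm 1** Distributed Online Proximal Tracking with Difference Compression (DC-DOPT)

**Input:** a common point $x^0\in\mathcal K$ and a rule for the weights $\kappa_{i,b},\lambda_{i,b},\Lambda_b$

**Initialize:** $z_0=x^0$, and $\hat z_i=x^0$, $r_i=0$ for all $i$

**for** $b=1,2,\dots$, at every node $i$:

1. Set the anchor $w_{i,b}=P_{\mathcal K}(\hat z_i)$, where $P_{\mathcal K}$ is the Euclidean projection. Use it as the first decision of the block.
2. Obtain the other decisions of the block from
$$x_i^{t+1}=P_{\mathcal K}\Big(x_i^t-\frac1{\kappa_{i,b}}\nabla f_i^t(x_i^t)-\frac1B(x_i^t-w_{i,b})\Big).\tag{2}$$
3. If $b\ge2$, run Gather during the first half of the block. The root then sets $z_{b-1}=P_{\mathcal K}(z_{b-2}-r_o/\Lambda_{b-1})$ and resets $r_o=0$.
4. Run Spread$(z_{b-1})$ during the second half of the block.
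5. At the end of the block, compute
$$y_{i,b}=\arg\min_{y\in\mathcal K}\Big\{\sum_{t\in I_b}f_i^t(y)+\frac{\lambda_{i,b}}2\|y-w_{i,b}\|^2\Big\},\qquad v_{i,b}=\lambda_{i,b}(w_{i,b}-y_{i,b}),\tag{3}$$
and add $v_{i,b}/N$ to $r_i$.

---

The point $y_{i,b}$ is chosen after the losses of block $b$ are known. Its regret therefore contains a negative multiple of $\|y_{i,b}-w_{i,b}\|^2$. The vector sent over the network is proportional to the same displacement, so this negative term can pay for delay and compression without any reference to $G$.

No agent can play $y_{i,b}$ in time. However, update (2) lets agent $j$ compete, on its own losses, with every fixed point near its anchor, including every $y_{i,b}$. Passing from the losses of $j$ to those of $i$ then costs only their dissimilarity.

The weights are set using three squared displacements:

$$s_{i,b}=\frac1B\sum_{t\in I_b}\|x_i^t-w_{i,b}\|^2,\qquad m_{i,b}=\|y_{i,b}-w_{i,b}\|^2,\qquad \nu_b=\|z_b-z_{b-1}\|^2 .$$

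The constants $D,G,\mu$ below are those of Assumptions 3–5.

**Weights for convex losses** Choose a parameter $H\ge G$, and let $\kappa_1=H\sqrt T/D$ and $\ell=\log_2(2B)$. Start from $\kappa_{i,1}=\kappa_1$, $\lambda_{i,1}=16\kappa_1$, $\Lambda_1=1024\kappa_1$, and update

$$\kappa_{i,b+1}=\kappa_{i,b}\Big(1+\frac{s_{i,b}}{2000\ell^2D^2}\Big),\quad \lambda_{i,b+1}=\lambda_{i,b}\Big(1+\frac{m_{i,b}}{100\ell D^2}\Big),\quad \Lambda_{b+1}=\Lambda_b\Big(1+\frac{\nu_b}{2D^2}\Big).\tag{4}$$

Each weight is computed by the node that uses it.

**Weights for strongly convex losses** Take

$$\kappa_{i,b}=\kappa_b:=\mu B\Big(1+\frac{b-1}{2048}\Big),\qquad\lambda_{i,b}=16\kappa_b,\qquad\Lambda_b=1024\kappa_b.\tag{5}$$

In this case Algorithm 1 is preceded by a *warm start*, which avoids an additive regret of order $N\mu BD^2$. It has two phases of $kB$ rounds each, where $k=2048+\lceil\log_2B\rceil$.

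- In each phase, every node starts from $x^0$ and runs projected gradient descent on its own losses, with stepsize $2/(\mu t)$ in the $t$-th round of the phase.
- After the first phase, node $i$ computes the minimizer $y_i^0\in\mathcal K$ of the sum of its losses so far, and sets $r_i=(y_i^0-x^0)/N$.
- During the second phase, the network runs Gather $k$ times. The root sets $z_0=P_{\mathcal K}(x^0+r_o)$. The network then runs Spread$(z_0)$ $k$ times, starting from replicas equal to $x^0$.

Algorithm 1 then begins with this $z_0$, these replicas and empty buffers.

**Remark 1.** Step (3) uses the loss functions themselves, as the full information model of [1] permits. A node stores one block of its own losses and solves one strongly convex problem per block. For linear losses this is a single projection.

### 2.2 Regret bounds

The conditions on the losses are those of [1].

**Assumption 3.** *$\mathcal K$ is closed and convex, and its diameter is $D\in(0,\infty)$.*

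**Assumption 4.** *Every $f_i^t$ is convex and differentiable, with $\|\nabla f_i^t\|\le G$ on $\mathcal K$.*

**Assumption 5.** *Every $f_i^t$ is $\mu$-strongly convex on $\mathcal K$, where $\mu>0$.*

We define the dissimilarity $\zeta_j$ seen by node $j$ through

$$\zeta_{ij}^t=\sup_{x\in\mathcal K}\|\nabla f_i^t(x)-\nabla f_j^t(x)\|,\qquad \zeta_j^2=\max_{t\le T}\ \mathbb E\,\frac1N\sum_{i=1}^N(\zeta_{ij}^t)^2.\tag{6}$$

This imposes no restriction, since Assumption 4 gives $\zeta_j\le2G$.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds under Assumptions 1–4, for all $j\in\mathcal V$ and $T\ge1$.*

*(i) (Convex case) For any $H\ge G$, Algorithm 1 with the weights (4) satisfies*

$$\mathbb E\,\mathrm R(j,T)\le CND\sqrt T\left(H+\min\Big\{\frac{\tau\zeta_j^2}H,\ \zeta_j\sqrt\tau\,\ln^{3/2}(e\tau)\Big\}\right).\tag{7}$$

*In particular, if a bound $\zeta\ge\zeta_j$ is known, then $H=G+\zeta\sqrt\tau$ gives $\mathbb E\,\mathrm R(j,T)\le2CND(G+\zeta\sqrt\tau)\sqrt T$.*

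*(ii) (Strongly convex case) If Assumption 5 also holds, Algorithm 1 with the weights (5) and the warm start satisfies*

$$\mathbb E\,\mathrm R(j,T)\le\frac{CN}\mu\,(G^2+\tau\zeta_j^2)(1+\ln T).\tag{8}$$

The proof, given in Appendix B, has three stages. We first bound the communication errors by the displacements $m_{i,b}$ and $\nu_b$. We then split the regret into local regret, regret of the proximal points, and a dissimilarity term. Finally, we check that the weights make the displacement terms cancel.

The theorem has the following consequences.

- **Similar data.** If $\zeta_j\le G/\sqrt\tau$, then (7) with $H=G$ and (8) give $\mathcal O(NGD\sqrt T)$ and $\mathcal O(NG^2\mu^{-1}\ln T)$. These bounds involve neither the graph nor the compressor, and the algorithm does not need to know $\zeta_j$.
- **Arbitrary data.** For $\zeta=2G$, Fact 3 in Appendix A recovers the bounds of [4] without their logarithmic factor in $1/\delta$.
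- **Outliers.** Definition (6) averages over $i$. A fraction $1/\tau$ of agents with arbitrary losses therefore does not change the order of the bound for the others. In part (i), the proof also allows the maximum over $t$ in (6) to be replaced by the average.

## 3 Sampled Losses

Agents that draw samples from similar distributions can receive very different losses in a single round. This sampling noise does not count as dissimilarity.

**Assumption 6.** *The random tuples $(f_1^t,\dots,f_N^t)$, $t=1,\dots,T$, are independent of each other and of the randomness of the compressor. Their laws may vary arbitrarily with $t$.*

**Theorem 2.** *Add Assumption 6 to the hypotheses of Theorem 1, and replace $\zeta_{ij}^t$ in (6) by*

$$\bar\zeta_{ij}^t=\sup_{x\in\mathcal K}\|\mathbb E\nabla f_i^t(x)-\mathbb E\nabla f_j^t(x)\|.$$

*Then the same algorithms satisfy (7) and (8), with a larger absolute constant, for the pseudo-regret*

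$$\max_{u\in\mathcal K}\ \mathbb E\sum_{t=1}^T\sum_{i=1}^N\big(f_i^t(x_j^t)-f_i^t(u)\big).$$

For example, suppose that in each round the agents' loss distributions are within total variation distance $\tau^{-1/2}$ of each other. Then $\bar\zeta_{ij}^t\le2G/\sqrt\tau$, and the bounds do not depend on the graph or the compressor.

## 4 Lower Bounds

We now allow any randomized algorithm in which a node's decisions and compressor inputs depend only on its own losses so far, the messages it has seen, and random seeds. The seeds may be shared.

**Theorem 3.** *Fix a graph satisfying Assumption 1, $\omega\in(0,1]$ and $\zeta\in[0,2G]$. Let $\mathcal K$ be the ball of diameter $D$ centered at the origin. There are a node $j$ and a compressor satisfying Assumption 2 such that, against every algorithm, an adversary obeying Assumption 4 and $\zeta_{il}^t\le\zeta$ for all $i,l,t$ can force the following.*

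*(i) (Convex case) For $T\ge\tau$,*

$$\mathbb E\,\mathrm R(j,T)\ge\frac1{96}ND(G+\zeta\sqrt\tau)\sqrt T.$$

*(ii) (Strongly convex case) For $D=G/\mu$, with losses that also obey Assumption 5,*

$$\mathbb E\,\mathrm R(j,T)\ge\frac N{768\mu}\Big(G^2\ln(1+T/2)+\tau\zeta^2\ln(1+T/\tau)\Big).$$

Thus (7) with known $\zeta$ is tight for $T\ge\tau$, and (8) is tight for $T\ge\tau^2$.

The construction adapts the delay argument of [6] and the random erasures of [2]. All nodes share one erasure coin per round, and the adversary observes past coins. Tightness refers to this class of compressors and adversaries, which Theorem 1 covers. Smaller classes may admit better rates.

The same proof shows that an algorithm whose decisions are constant on fixed blocks of length $B'\le T$ has regret $\Omega(NGD\sqrt{B'T})$ even when $\zeta=0$. Updating within blocks, as (2) does, is therefore necessary.

## 5 Conclusions

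We determined how the minimax regret of DOCO with compressed communication depends on the dissimilarity of the data. The delay $\tau=\Delta/\omega$ multiplies only $\zeta^2$, and it has no effect on the order of the regret when $\zeta\le G/\sqrt\tau$.

The algorithm needs a spanning tree and an exact local proximal step, so it asks more of each agent than the single gradient step of [1]. Our constants are large, and we report no experiments. We do not know whether the factor $\ln^{3/2}(e\tau)$ for convex losses with unknown $\zeta$ can be removed.

## A Basic Inequalities

**Fact 1.** *Let $x,u\in\mathcal K$, $a>0$ and $x'=P_{\mathcal K}(x-g/a)$. Then*

$$\langle g,x'-u\rangle\le\frac a2\big(\|x-u\|^2-\|x'-u\|^2-\|x'-x\|^2\big),\tag{9}$$

$$\langle g,x-u\rangle\le\frac a2\big(\|x-u\|^2-\|x'-u\|^2\big)+\frac{\|g\|^2}{2a}.\tag{10}$$

Inequality (9) is the optimality condition of the projection. Young's inequality then gives (10).

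**Fact 2.** *Assumptions 3–5 imply $\mu D\le2G$.*

Indeed, $\mu\|x-y\|^2\le\langle\nabla f_i^t(x)-\nabla f_i^t(y),x-y\rangle\le2G\|x-y\|$.

**Fact 3** (cf. [22]). *If a symmetric doubly stochastic matrix $A$ supported on $\mathcal G$ has spectral gap $\delta=1-|\lambda_2(A)|>0$, then $\Delta\le1+\delta^{-1/2}\log_2(2N)$.*

*Proof.* Let $C_k$ be the Chebyshev polynomial of degree $k>\delta^{-1/2}\log_2(2N)$. Then $C_k(1+\delta)\ge\frac12(1+\sqrt\delta)^k\ge2^{k\sqrt\delta-1}>N$, while $|C_k|\le1$ on $[-1,1]$. So $C_k((1+\delta)A)/C_k(1+\delta)$ differs from $\mathbf 1\mathbf 1^\top/N$ by less than $1/N$ in spectral norm. All its entries are therefore positive, which forces $\Delta\le k$. $\square$

**Fact 4** (Khintchine's inequality). *For independent uniform signs $\xi_k$ and reals $n_k$, $\ \mathbb E|\sum_kn_k\xi_k|\ge(\frac13\sum_kn_k^2)^{1/2}$.*

## B Proofs of Section 2

Since $f_i^t-f_j^t$ is $\zeta_{ij}^t$-Lipschitz on $\mathcal K$, all $x,y,u\in\mathcal K$ satisfy

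$$f_i^t(x)-f_i^t(u)\le\big[f_j^t(x)-f_j^t(y)\big]+\big[f_i^t(y)-f_i^t(u)\big]+\zeta_{ij}^t\|x-y\|.\tag{11}$$

This is the only place where dissimilarity enters.

In Lemmas 2–5, rounds are counted from the start of Algorithm 1, and $n$ is the number of blocks up to the horizon. We truncate $I_n$ at the horizon and define $s_{i,n},y_{i,n},v_{i,n}$ from the truncated block. We let communication continue into block $n+1$, so that $z_n$ is defined. None of this changes a decision within the horizon.

We use the following conventions.

- The comparator $u$ is any random point of $\mathcal K$. It may depend on the whole run.
- In the convex case, $\mu=0$.
- The number $\sigma^2$ bounds $\max_i\mathbb E\|\hat z_i-z_0\|^2$ at the start. Without the warm start, $\sigma=0$.
- We write $\bar\lambda_b=\frac1N\sum_i\lambda_{i,b}$ and $q_b=\frac1N\sum_i\lambda_{i,b}m_{i,b}$. Sums over $b$ run from $1$ to $n$ unless stated otherwise.

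Call a positive sequence $(a_b)$ *admissible* if $a_1$ is deterministic, $a_b$ is determined at the start of block $b$, and $a_b\le a_{b+1}\le2a_b$. Because $s_{i,b},m_{i,b}\le D^2$, the sequences $(\kappa_{i,b})_b$ and $(\lambda_{i,b})_b$ are admissible under both (4) and (5).

We begin with a single run of each communication procedure.

**Lemma 1.** *(i) Gather preserves $\sum_ir_i$. If $U$ and $U'$ are the values of $\sum_{i\ne o}\|r_i\|$ before and after it, then $\mathbb E[U'^2\mid\text{past}]\le U^2/64$.*

*(ii) Let $a\ge0$ be bounded and determined before Spread$(z)$ starts. Then Spread$(z)$ multiplies $\max_i\mathbb E[a\|\hat z_i-z\|^2]$ by at most $1/64$.*

*Proof.* Applying Assumption 2 $L$ times gives

$$\mathbb E\big[\|Q_L(x)-x\|^2\mid\text{past}\big]\le e^{-4}\|x\|^2\le\|x\|^2/25.$$

Let $h_i\le\Delta$ be the depth of node $i$.

(i) The sum is preserved by construction. Let $|X|=(\mathbb E\|X\|^2)^{1/2}$, conditionally on the history at the start of Gather, and put $W=\sum_{i\ne o}4^{h_i}|r_i|$.

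In one step, node $i$ keeps a vector of size at most $\frac15|r_i|$ and passes one of size at most $\frac65|r_i|$ to its parent. Since $\frac15+\frac14\cdot\frac65=\frac12$, each step multiplies $W$ by at most $\frac12$. Minkowski's inequality gives $|U'|\le2^{-5\Delta}4^\Delta U\le U/8$.

(ii) Let $\epsilon_i=(\mathbb E[a\|\hat z_i-z\|^2])^{1/2}$, and let $\epsilon$ be its largest initial value. We have $\epsilon_o=0$ throughout. If $p$ is the parent of $i$, one step replaces $\epsilon_i$ by at most $\epsilon_p+\frac15(\epsilon_p+\epsilon_i)$. By induction, $\epsilon_i\le4^{h_i}2^{-l}\epsilon$ after $l$ steps. Take $l=5\Delta$. $\square$

Let $e_b=\sum_{i\ne o}r_i$ after the Gather of block $b+1$, with $e_0=0$. The next lemma bounds all communication errors by displacements.

**Lemma 2.** *(i) $\ \mathbb E\sum_b\|e_b\|^2/\bar\lambda_b\le\frac1{31}\mathbb E\sum_bq_b$.*

*(ii) For every admissible $(a_b)$ and every node $i$,*

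$$\mathbb E\sum_ba_b\|w_{i,b}-z_b\|^2\le10\,\mathbb E\sum_ba_b\nu_b+4a_1\sigma^2.$$

*Proof.* (i) Let $U_b=\sum_{i\ne o}\|r_i\|$ after the Gather of block $b+1$. Then $\|e_b\|\le U_b$ and $U_0=0$. Before this Gather, the same sum is at most $U_{b-1}+\frac1N\sum_i\|v_{i,b}\|$. By Cauchy–Schwarz, $(\frac1N\sum_i\|v_{i,b}\|)^2\le\bar\lambda_bq_b$. Lemma 1(i) and the monotonicity of $\bar\lambda_b$ give, with $\bar\lambda_0=\bar\lambda_1$,

$$\mathbb E\frac{U_b^2}{\bar\lambda_b}\le\frac1{32}\Big(\mathbb E\frac{U_{b-1}^2}{\bar\lambda_{b-1}}+\mathbb Eq_b\Big).$$

Sum over $b$ and rearrange.

(ii) Put $z_{-1}=z_0$, $\nu_0=0$ and $M=\mathbb E\sum_ba_b\nu_b$. Admissibility gives $\mathbb E\sum_ba_b\nu_{b-1}\le2M$. Let $\hat z_{i,b}$ be the replica at the start of block $b$, and let

$$\phi_b=\max_i\mathbb E\big[a_b\|\hat z_{i,b}-z_{b-2}\|^2\big].$$

Block $b$ spreads $z_{b-1}$. By $a_{b+1}\le2a_b$ and Lemma 1(ii),

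$$\phi_{b+1}\le\frac2{64}\max_i\mathbb E\big[a_b\|\hat z_{i,b}-z_{b-1}\|^2\big]\le\frac1{16}\big(\phi_b+\mathbb E[a_b\nu_{b-1}]\big).$$

Hence $\sum_b\phi_b\le\frac{16}{15}a_1\sigma^2+\frac2{15}M$. Since the projection is nonexpansive,

$$\|w_{i,b}-z_b\|^2\le3\big(\|\hat z_{i,b}-z_{b-2}\|^2+\nu_{b-1}+\nu_b\big).$$

The sum in the statement is therefore at most $3(\sum_b\phi_b+3M)\le4a_1\sigma^2+10M$. $\square$

Lemmas 3 and 4 treat the two brackets in (11).

**Lemma 3.** *For $t\in I_b$ we have $\|x_j^t-w_{j,b}\|\le GB/\kappa_{j,b}$. Moreover, for all $y\in\mathcal K$,*

$$\sum_{t\in I_b}\big(f_j^t(x_j^t)-f_j^t(y)\big)\le\kappa_{j,b}\|y-w_{j,b}\|^2-\frac{\kappa_{j,b}}2s_{j,b}+\frac{2G^2|I_b|}{\kappa_{j,b}}.$$

*Proof.* Drop the indices $j,b$. Update (2) gives $\|x^{t+1}-w\|\le(1-1/B)\|x^t-w\|+G/\kappa$. The first claim follows by induction.

Update (2) is a projected gradient step of size $1/\kappa$ on $\tilde f^t(x)=f^t(x)+\frac\kappa{2B}\|x-w\|^2$. By the first claim, $\|\nabla\tilde f^t(x^t)\|\le2G$. Summing (10) from the starting point $w$ gives

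$$\sum_{t\in I}\big(\tilde f^t(x^t)-\tilde f^t(y)\big)\le\frac\kappa2\|y-w\|^2+\frac{2G^2|I|}\kappa.$$

Expand $\tilde f^t$ and use $|I|\le B$. $\square$

**Lemma 4.** *Let*

$$X_0=\sum_b\frac{\Lambda_b}2\big(\|z_{b-1}-u\|^2-\|z_b-u\|^2\big)+\frac{\bar\lambda_n}4\|z_n-u\|^2-\frac\mu{2N}\sum_{b,i}|I_b|\,\|y_{i,b}-u\|^2 .$$

*Then*

$$\frac1N\mathbb E\sum_{b,i}\sum_{t\in I_b}\big(f_i^t(y_{i,b})-f_i^t(u)\big)\le\mathbb E\Big[X_0-\frac12\sum_bq_b+\sum_b\Big(11\bar\lambda_b-\frac{\Lambda_b}2\Big)\nu_b\Big]+64\kappa_1\sigma^2.$$

*Proof.* By (strong) convexity and the optimality condition of (3),

$$\sum_{t\in I_b}\big(f_i^t(y_{i,b})-f_i^t(u)\big)\le\langle v_{i,b},y_{i,b}-u\rangle-\frac{\mu|I_b|}2\|y_{i,b}-u\|^2 .\tag{12}$$

We have $\langle v_{i,b},y_{i,b}-w_{i,b}\rangle=-\lambda_{i,b}m_{i,b}$ and

$$\langle v_{i,b},w_{i,b}-z_b\rangle\le\tfrac14\lambda_{i,b}m_{i,b}+\lambda_{i,b}\|w_{i,b}-z_b\|^2.$$

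Let $\bar v_b=\frac1N\sum_iv_{i,b}$. Apply Lemma 2(ii) to each node $i$ with $a_b=\lambda_{i,b}$, and average over $i$. This yields

$$\frac1N\mathbb E\sum_{b,i}\langle v_{i,b},y_{i,b}-u\rangle\le\mathbb E\sum_b\Big(\langle\bar v_b,z_b-u\rangle-\frac34q_b+10\bar\lambda_b\nu_b\Big)+64\kappa_1\sigma^2.\tag{13}$$

Let $\hat v_b$ be the value of $r_o$ used to compute $z_b$. Gather preserves the total of the buffers, so $\bar v_b=\hat v_b+e_b-e_{b-1}$. By (9),

$$\langle\hat v_b,z_b-u\rangle\le\frac{\Lambda_b}2\big(\|z_{b-1}-u\|^2-\|z_b-u\|^2-\nu_b\big).\tag{14}$$

Summation by parts, Young's inequality and $\bar\lambda_b\le\bar\lambda_{b+1}$ give

$$\begin{aligned}\sum_b\langle e_b-e_{b-1},z_b-u\rangle&=\langle e_n,z_n-u\rangle-\sum_{b<n}\langle e_b,z_{b+1}-z_b\rangle\\&\le\sum_b\frac{\|e_b\|^2}{\bar\lambda_b}+\frac{\bar\lambda_n}4\|z_n-u\|^2+\frac14\sum_b\bar\lambda_b\nu_b.\end{aligned}\tag{15}$$

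Combine (12)–(15) with Lemma 2(i), and use $\frac34-\frac1{31}\ge\frac12$. $\square$

These estimates give a regret bound that holds for both choices of weights.

**Lemma 5.** *For any deterministic admissible sequence $(\theta_b)$,*

$$\frac1N\mathbb E\sum_{t,i}\big(f_i^t(x_j^t)-f_i^t(u)\big)\le\mathbb E\sum_b|I_b|\Big(\frac{2G^2}{\kappa_{j,b}}+\frac{2B\zeta_j^2}{\theta_b}\Big)+\mathbb E[X_0+X_1+X_2+X_3]+(88\kappa_1+6\theta_1)\sigma^2,$$

*where*

$$X_1=\sum_b\Big(\frac{\theta_b}4-\frac{\kappa_{j,b}}2\Big)s_{j,b},\qquad X_2=\frac1N\sum_{i,b}\Big(\theta_b+3\kappa_{j,b}-\frac{\lambda_{i,b}}2\Big)m_{i,b},$$

$$X_3=\sum_b\Big(15\theta_b+60\kappa_{j,b}+11\bar\lambda_b-\frac{\Lambda_b}2\Big)\nu_b.$$

*Proof.* For $t\in I_b$, use (11) with $x=x_j^t$ and $y=y_{i,b}$. Bound the first bracket by Lemma 3, which holds for all $y$ simultaneously. Bound the second by Lemma 4.

For the last term of (11), let $p_b=\frac1N\sum_i\|y_{i,b}-w_{j,b}\|^2$. The inequality $\zeta r\le2B\zeta^2/\theta_b+\theta_br^2/(8B)$ gives

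$$\frac1N\mathbb E\sum_i\sum_{t\in I_b}\zeta_{ij}^t\|x_j^t-y_{i,b}\|\le\frac{2B|I_b|\zeta_j^2}{\theta_b}+\frac{\theta_b}4\mathbb E[s_{j,b}+p_b].$$

The total coefficient of $p_b$ is now $a_b=\kappa_{j,b}+\theta_b/4$, which is admissible. Also,

$$\|y_{i,b}-w_{j,b}\|^2\le3m_{i,b}+3\|w_{i,b}-z_b\|^2+3\|w_{j,b}-z_b\|^2.$$

Lemma 2(ii) therefore gives

$$\mathbb E\sum_ba_bp_b\le\mathbb E\sum_ba_b\Big(\frac3N\sum_im_{i,b}+60\nu_b\Big)+24a_1\sigma^2.$$

Collecting the coefficients of $s_{j,b}$, $m_{i,b}$ and $\nu_b$ proves the lemma. $\square$

The last lemma handles the multiplicative updates in (4).

**Lemma 6.** *Let $\alpha_1>0$ and $\alpha_{b+1}=\alpha_b(1+\chi_b/\rho)$, where $0\le\chi_b\le\rho$. Suppose that $\xi\ge0$ and $c_b\le\min\{\alpha_1/4+\xi,\ B\alpha_1/4\}$ for all $b\le n$. Then*

$$\sum_b\Big(c_b-\frac{\alpha_b}2\Big)\chi_b\le\rho\ell\xi-\frac\rho4(\alpha_{n+1}-\alpha_1).$$

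*Proof.* The recursion gives $\sum_b\alpha_b\chi_b=\rho(\alpha_{n+1}-\alpha_1)$. It remains to show that $\sum_b(c_b-\alpha_b/4)\chi_b\le\rho\ell\xi$.

Each coefficient $c_b-\alpha_b/4$ is at most $\xi$, and it is nonpositive once $\alpha_b\ge B\alpha_1$. Let $b'\le n$ be the last index with $\alpha_{b'}<B\alpha_1$. Since $2^x\le1+x$ on $[0,1]$,

$$\sum_{b\le b'}\chi_b\le\rho\log_2(\alpha_{b'+1}/\alpha_1)\le\rho\log_2(2B)=\rho\ell.\qquad\square$$

### Proof of Theorem 1

Let $u$ be a minimizer in (1).

**(i) Convex case.** We first show that the local weights stay below $B\kappa_1$. Lemma 3 gives $\kappa_{i,b}^2s_{i,b}\le G^2B|I_b|$. Inequality (12), with $w_{i,b}$ in place of $u$, gives $\lambda_{i,b}m_{i,b}\le G|I_b|\sqrt{m_{i,b}}$. Hence $\lambda_{i,b}^2m_{i,b}\le G^2B|I_b|$ as well.

Since $(1+x)^2\le1+3x$ on $[0,1]$, block $b$ increases each of $\kappa_{i,b}^2$ and $\lambda_{i,b}^2$ by at most $3G^2B|I_b|/D^2$. Using $H\ge G$ and $B\ge40$, we get

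$$\max\{\kappa_{i,n+1}^2,\ \lambda_{i,n+1}^2\}\le(256+3B)\kappa_1^2\le B^2\kappa_1^2.\tag{16}$$

Take a constant sequence $\theta_b=\theta\in[\kappa_1,B\kappa_1]$, and define the nonnegative quantities

$$\theta^+=\theta-\kappa_1,\qquad\kappa^+=\kappa_{j,n+1}-\kappa_1,\qquad\lambda^+=\bar\lambda_{n+1}-16\kappa_1 .$$

We apply Lemma 6 on each sample path, with the following choices. Its hypothesis follows from (16) and the monotonicity of the weights.

| sum | $\alpha_b$ | $\rho$ | $c_b$ | $\xi$ |
|---|---|---|---|---|
| $X_1$ | $\kappa_{j,b}$ | $2000\ell^2D^2$ | $\theta/4$ | $\theta^+/4$ |
| $X_2$, each $i$ | $\lambda_{i,b}$ | $100\ell D^2$ | $\theta+3\kappa_{j,b}$ | $\theta^++3\kappa^+$ |
| $X_3$ | $\Lambda_b$ | $2D^2$ | $15\theta+60\kappa_{j,b}+11\bar\lambda_b$ | $15\theta^++60\kappa^++11\lambda^+$ |

Since $\Lambda_b$ is nondecreasing, $X_0$ is bounded by telescoping. Altogether,

$$\begin{aligned}X_0/D^2&\le\tfrac12\Lambda_{n+1}+4\kappa_1+\tfrac14\lambda^+,\\X_1/D^2&\le500\ell^3\theta^+-500\ell^2\kappa^+,\\X_2/D^2&\le100\ell^2(\theta^++3\kappa^+)-25\ell\lambda^+,\\X_3/D^2&\le2\ell(15\theta^++60\kappa^++11\lambda^+)-\tfrac12\Lambda_{n+1}+512\kappa_1.\end{aligned}$$

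In the sum, $\Lambda_{n+1}$ cancels. The coefficients of $\kappa^+$ and $\lambda^+$ are negative because $\ell\ge1$. Lemma 5 with $\sigma=0$ now gives

$$\frac1N\mathbb E\,\mathrm R(j,T)\le516\kappa_1D^2+\frac{2G^2T}{\kappa_1}+\frac{2B\zeta_j^2T}\theta+630\ell^3D^2(\theta-\kappa_1).$$

The first two terms total at most $518HD\sqrt T$. The number $\theta$ appears only in the analysis, so we may choose it in either of two ways.

- For $\theta=\kappa_1$, the last two terms equal $2D\sqrt T\,B\zeta_j^2/H$.
- For $\theta=\max\{\kappa_1,\ \zeta_j\sqrt{BT}/(\ell^{3/2}D)\}$, they total at most $632\ell^{3/2}D\zeta_j\sqrt{BT}$. This choice is allowed, because $\zeta_j\le2H$ implies $\theta\le2\sqrt B\kappa_1\le B\kappa_1$.

Since $B\le50\tau$, this proves (7).

**(ii) Strongly convex case.** We treat the warm start and the main run in turn.

*The warm start.* Let $I$ be one of its phases, truncated at $T$ if necessary. Let $y_i$ minimize $\sum_{t\in I}f_i^t$ over $\mathcal K$. Strong convexity and (10), with $a=\mu t/2$ in the $t$-th round of the phase, give for every $y\in\mathcal K$

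$$\sum_{t\in I}\big(f_j^t(x_j^t)-f_j^t(y)\big)\le\frac{G^2}\mu(1+\ln T)-\frac\mu4\sum_{t\in I}\|x_j^t-y\|^2.$$

Also, $\sum_{t\in I}(f_i^t(y_i)-f_i^t(u))\le-\frac{\mu|I|}2\|y_i-u\|^2$. Insert both bounds into (11) with $y=y_i$, and use $\zeta r-\mu r^2/4\le\zeta^2/\mu$. With $\bar y=\frac1N\sum_iy_i$, Jensen's inequality gives

$$\frac1N\mathbb E\sum_{t\in I}\sum_i\big(f_i^t(x_j^t)-f_i^t(u)\big)\le\frac{G^2(1+\ln T)+|I|\zeta_j^2}\mu-\frac{\mu|I|}2\mathbb E\|\bar y-u\|^2.\tag{17}$$

The two phases have total length $\min\{T,2kB\}$. This is $\mathcal O(B(1+\ln T))$, since either $T\le B$ or $\ln B\le\ln T$. If $T\le2kB$, then (8) follows from (17). Assume from now on that $T>2kB$.

Let $\bar y^0=\frac1N\sum_iy_i^0$. At the start of the second phase, the buffers sum to $\bar y^0-x^0$ and their norms sum to at most $D$. Applying each part of Lemma 1 $k$ times gives

$$\mathbb E\|z_0-\bar y^0\|^2\le64^{-k}D^2\le D^2/B,\qquad\text{and we may take }\sigma^2=D^2/B.\tag{18}$$

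*The main run.* Apply Lemma 5 with $\theta_b=\kappa_b$. We have $\Lambda_{b+1}-\Lambda_b=\mu B/2$ and $\bar\lambda_n/4\le\Lambda_n/2$. Therefore

$$X_0\le512\mu B\|z_0-u\|^2+\frac{\mu B}{4N}\sum_{b<n}\sum_i\big(\|z_b-u\|^2-2\|y_{i,b}-u\|^2\big).$$

Each bracket is at most $2\|y_{i,b}-z_b\|^2\le4m_{i,b}+4\|w_{i,b}-z_b\|^2$. Using $\mu B\le\kappa_b$ and Lemma 2(ii),

$$\mathbb EX_0\le512\mu B\,\mathbb E\|z_0-u\|^2+\mathbb E\sum_b\kappa_b\Big(\frac1N\sum_im_{i,b}+10\nu_b\Big)+4\mu B\sigma^2.$$

The other sums satisfy

$$X_1\le0,\qquad X_2=-\frac4N\sum_{i,b}\kappa_bm_{i,b},\qquad X_3=-261\sum_b\kappa_b\nu_b.$$

They cancel the middle term in the bound on $\mathbb EX_0$. In the $t$-th round of the main run, $\kappa_b\ge\mu t/2048$. So the main run contributes to $\frac1N\mathbb E\,\mathrm R(j,T)$ at most

$$\frac{4096}\mu(G^2+B\zeta_j^2)(1+\ln T)+512\mu B\,\mathbb E\|z_0-u\|^2+98\mu B\sigma^2.$$

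By (18), the last two terms total at most

$$1024\mu B\,\mathbb E\|\bar y^0-u\|^2+1122\mu D^2.$$

The first of these is cancelled by the negative term in (17) for the first phase, because $|I|=kB\ge2048B$. The second is at most $4488G^2/\mu$ by Fact 2. Adding the contributions of the two phases and using $B\le50\tau$ proves (8). $\square$

## C Proofs of Section 3

### Proof of Theorem 2

Fix $u\in\mathcal K$, and write $h=f_i^t-f_j^t$. Appendix B used the definition of $\zeta_{ij}^t$ only to bound $\mathbb E[h(x_j^t)-h(y)]$ in (11). There $y$ minimizes over $\mathcal K$ an $\alpha$-strongly convex function $F$ that has $f_i^t$ as a summand. In the main run $\alpha=\lambda_{i,b}$, and in a warm start phase $I$ we have $\alpha=\mu|I|$. We replace this bound by a leave-one-out argument, as in [16, 23].

Let $y'$ minimize $F-f_i^t$ over $\mathcal K$, with $y'=x^0$ if that function is zero. The optimality conditions of $y$ and $y'$ give

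$$\alpha\|y'-y\|^2\le\langle\nabla F(y')-\nabla F(y),y'-y\rangle\le\langle\nabla f_i^t(y'),y'-y\rangle.$$

Hence $\|y'-y\|\le G/\alpha$.

The anchor and the weight in (3) are fixed before the block starts. By Assumption 6, the pair $(x_j^t,y')$ is therefore independent of the losses of round $t$. The function $h$ is $2G$-Lipschitz, and its mean is $\bar\zeta_{ij}^t$-Lipschitz with $\bar\zeta_{ij}^t\le2G$. Thus

$$\mathbb E[h(x_j^t)-h(y)]\le\bar\zeta_{ij}^t\,\mathbb E\|x_j^t-y'\|+\mathbb E\frac{2G^2}\alpha\le\bar\zeta_{ij}^t\,\mathbb E\|x_j^t-y\|+\mathbb E\frac{4G^2}\alpha.$$

So (11) holds in expectation with $\bar\zeta_{ij}^t$ in place of $\zeta_{ij}^t$, up to the extra term $\mathbb E[4G^2/\alpha]$. Summed over $t$, the extra terms are at most $GD\sqrt T/4$ in the convex case. In the strongly convex case they are at most $8G^2/\mu+512G^2(1+\ln T)/\mu$. The rest of Appendix B applies unchanged. $\square$

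## D Proofs of Section 4

### Proof of Theorem 3

**The compressor and the node.** In each round, toss one coin that succeeds with probability $\omega$. At every node, let $Q(x)=x$ on success and $Q(x)=0$ otherwise. This satisfies Assumption 2.

Put $h=\lceil\Delta/2\rceil$, and take two nodes at distance $\Delta$. Every node is at distance at least $h$ from one of them. So for one of the two, which we call $j$, at least $N/2$ nodes are at distance $h$ or more.

**Two instances.** Divide time into epochs, and let $k(t)$ be the epoch of round $t$. Draw signs $\xi_1,\xi_2,\dots$ that are i.i.d. given their mean $\vartheta$, independently of the coins and seeds. Let

$$f_i^t(x)=\frac\mu2\|x\|^2-c\,\mathbf 1\{i\in S\}\,\xi_{k(t)}\,x_{(1)},$$

where $x_{(1)}$ is the first coordinate and $\mu=0$ in the convex case. Put $\bar c=c|S|/N$.

- *Instance A.* Take $S=\mathcal V$, $c=G/2$ and epochs of one round. Set $p=1$.
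- *Instance B.* Let $S$ be the set of nodes at distance at least $h$ from $j$, and take $c=\zeta/4$. Then $\bar c\ge\zeta/8$. Each epoch ends with its $h$-th successful round. Set $p=2/\tau\ge\omega/h$.

Both instances satisfy Assumption 4 and $\zeta_{il}^t\le\zeta$. In both, $\mathbb Ek(t)\le1+p(t-1)$.

In both instances, $x_j^t$ is a function of the coins, the seeds and $\xi_1,\dots,\xi_{k(t)-1}$. This is immediate for A. In B, the current sign first appears in $S$ and travels at most one edge per successful round. Fewer than $h$ successes of an epoch precede any decision in that epoch, so the sign cannot have reached $j$.

**(i) Convex case.** Take $\vartheta=0$. The expected loss of node $j$ is then zero. Let $n_k$ be the number of rounds of epoch $k$ within the horizon. By Cauchy–Schwarz, $\sum_kn_k^2\ge T^2/k(T)$. Fact 4, applied given the coins, and Jensen's inequality give

$$\mathbb E\,\mathrm R(j,T)=\frac{N\bar cD}2\,\mathbb E\Big|\sum_kn_k\xi_k\Big|\ge\frac{N\bar cDT}{2\sqrt3\sqrt{1+p(T-1)}}.$$

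For A this is $NGD\sqrt T/(4\sqrt3)$. For B and $T\ge\tau$, it is at least $N\zeta D\sqrt{\tau T}/48$. The larger of the two bounds is at least their average, which proves (i).

If decisions are constant on fixed blocks of length $B'$, use Instance A with these blocks as epochs and $p=1/B'$. This proves the last claim of Section 4.

**(ii) Strongly convex case.** Draw $\vartheta$ uniformly from $[-1,1]$, and let $u=(\bar c\vartheta/\mu,0,\dots,0)$. This point lies in $\mathcal K$ because $\bar c\le G/2$. Averaging over the current sign gives

$$\mathbb E\sum_i\big(f_i^t(x_j^t)-f_i^t(u)\big)=\frac{N\mu}2\,\mathbb E\|x_j^t-u\|^2.$$

After $l$ observed signs, $(1+\vartheta)/2$ has a Beta posterior with expected variance $1/(6(l+2))$. Every estimator of $\vartheta$ therefore has mean squared error at least $2/(3(l+2))$. Apply this given the coins and seeds, with $l=k(t)-1$. Jensen's inequality then gives

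$$\mathbb E\,\mathrm R(j,T)\ge\frac{N\bar c^2}{3\mu}\sum_{t=1}^T\frac1{2+p(t-1)}\ge\frac{N\bar c^2}{3\mu p}\ln\Big(1+\frac{pT}2\Big).$$

For A this is $\frac{NG^2}{12\mu}\ln(1+T/2)$. For B it is at least $\frac{N\tau\zeta^2}{384\mu}\ln(1+T/\tau)$. Taking the larger of the two proves (ii). $\square$
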